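\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{natbib}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\Hel}{Hel}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\logit}{logit}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\KB}{\widehat K_{\mathrm{BIC}}}
\newcommand{\KR}{\widehat K_{\mathrm{RA}}}

\title{{\bf Sharp Global Bounds and Exact Selection Thresholds\\
for the Information Gap in Binomial Logistic Mixtures}}
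\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.5cm}

\begin{abstract}
This paper sharpens the relation between the detectability $D_m^*$ of a binomial logistic mixture with $m$ trials and the recoverability $R_m^*$ of its labels. Hayashida and Sugasawa (2026) showed that these quantities vanish at quartic and quadratic rates as two components merge, and found sequences that BIC detects and their recoverability-aware BIC (RA-BIC) rejects. We prove that $D_m^*\ge (m-1)(R_m^*)^2/(4m)$ for every number of components, all weights and coefficients, and every covariate distribution. The constant is optimal for each $m\ge2$, and is one quarter of the value suggested by the local expansions. We also give two-sided bounds that are uniform in $m$, and a finite-sample detection guarantee for BIC that needs no regularity conditions. Finally, under nondegeneracy conditions, we determine the limiting selection probabilities of BIC and RA-BIC at every merging rate. This locates both ends of the gap window with exact constants and resolves the boundary case left open for RA-BIC. Its transition is driven by the likelihood ratio when the weights are equal, and by the estimated mixing proportion, on a much wider scale, when they are not.
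\end{abstract}

\section{Introduction}
\label{sec:intro}

A finite mixture of regressions is commonly used for two purposes: to show that a population is heterogeneous, and to assign its members to groups. The Bayesian information criterion \citep[BIC;][]{schwarz} serves the first purpose, while entropy-penalized criteria such as the integrated completed likelihood \citep{biernacki} were designed for the second. For binomial logistic mixtures with $m$ trials, \citet{HS} attached a functional to each purpose. The detectability $D_m^*$ is the Kullback--Leibler divergence from the closest one-component model, and the recoverability $R_m^*$ is the information that an observation carries about its label. They proved that $D_m^*\sim J_m\rho^4$ and $R_m^*\sim A_m\rho^2$ as the separation $\rho$ of two components tends to zero. From these laws they concluded that, for
\begin{equation}\label{eq:window}
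(\log n/n)^{1/4}\ll\rho\ll(\log n/n)^{1/8},
\end{equation}
BIC selects two components whose labels cannot be recovered, whereas their recoverability-aware BIC (RA-BIC) selects one.

This analysis is local. It concerns two nearly identical components, with weights bounded away from zero and with fixed trial count and dimension. It does not say whether informative labels must produce detectable heterogeneity in general. It also stops short of the ends of the window \eqref{eq:window}, and \citet{HS} explicitly leave the behavior of RA-BIC at the upper end unresolved.

We address both points. Our main result is the inequality
\[
D_m^*\ \ge\ \frac{m-1}{4m}\,(R_m^*)^2,
\]
which holds for every binomial logistic mixture and has the best possible constant. We complement it with bounds that give the orders of $D_m^*$ and $R_m^*$ jointly in $m$ and $\rho$. A Hellinger analogue of the inequality shows that BIC detects any two-component mixture with $m\ge2$ once $n(R_m^*)^2$ exceeds a universal multiple of $p\log(nm)$, where $p$ is the number of covariates. We then return to merging sequences and compute the probability that each criterion selects two components, up to an error that tends to zero.

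Related inequalities appear in information theory. \citet{erez} bound from below the information in repeated uses of a channel, and one half of our Theorem~\ref{thm:two-sided} uses their argument. Our main inequality goes in the opposite direction. Its proof combines a sharp bound for two trials with a chain-rule identity familiar from correlation rounding \citep{RT} and from finite de Finetti theorems \citep{berta}. \citet{harremoes} bound the divergence from a binomial law in terms of moments, and \citet{kania} study tests for binomial mixing distributions without covariates. In mixture asymptotics, the scales $n^{-1/4}$ and $n^{-1/6}$ that arise below go back to \citet{chen} and \citet{heinrich}. We control the likelihood through moments of the mixing distribution, an idea taken from \citet{wuyang} and \citet{doss}. The consistency theorem of \citet{keribin} and the recent weak limits of \citet{le} concern a fixed true mixture, whereas the thresholds studied here require the truth to move with $n$.

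Section~\ref{sec:global} presents the population bounds. Section~\ref{sec:selection} treats the selection of the number of components, and Section~\ref{sec:discussion} records the limits of the results. All proofs are in the Supplementary Material.

\section{Global Bounds on the Information Gap}
\label{sec:global}

\subsection{Model and notation}

Let $\psi(t)=1/(1+e^{-t})$. The covariate $X\in\R^p$ is independent of a label $Z\in\{1,\dots,K\}$, where $K\ge2$ and $\Pr(Z=k)=\pi_k>0$, and
\[
Y\mid Z=k,\,X=x\ \sim\ \Bin(m,p_k(x)),\qquad p_k(x)=\psi(x^\top\beta_k).
\]
We collect the weights and coefficients in $\theta$. Following \citet{HS}, define
\[
D_m^*(\theta)=\inf_{\gamma\in\R^p}\E\Bigl[\KL\bigl(P_\theta(Y|X)\,\|\,\Bin(m,\psi(X^\top\gamma))\bigr)\Bigr],
\qquad R_m^*(\theta)=I_\theta(Z;Y|X).
\]
Logarithms are natural, and $h$ is the binary entropy function. When $K=2$ we write $\pi=\pi_1$, $\beta_0=\pi\beta_1+(1-\pi)\beta_2$, $\Delta=\beta_1-\beta_2$ and $\rho^2=\E[(X^\top\Delta)^2]$.

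Put $\bar p(x)=\sum_k\pi_kp_k(x)$. We use the conditional quantities
\[
d(x)=\KL\bigl(P_\theta(Y|X=x)\,\|\,\Bin(m,\bar p(x))\bigr),\qquad r(x)=I_\theta(Z;Y|X=x),
\]
whose sum is explicit:
\begin{equation}\label{eq:tau}
\tau(x)\equiv d(x)+r(x)=m\Bigl\{h(\bar p(x))-\sum_k\pi_kh(p_k(x))\Bigr\}.
\end{equation}
Since the log-ratio of two binomial mass functions is affine in $y$,
\begin{equation}\label{eq:split}
D_m^*=\E[d(X)]+mD_1^*,\qquad R_m^*=\E[r(X)].
\end{equation}
These decompositions correspond to Proposition~1 and Lemma~1 of \citet{HS}. The term $\E[d(X)]$ measures over-dispersion, and $mD_1^*$ measures how far $\bar p$ is from a logistic curve.

\subsection{A sharp inequality}

\begin{theorem}[Recoverability forces detectability]
\label{thm:main}
For every $m\ge2$, every $K$, every $\theta$ and every distribution of $X$,
\begin{equation}\label{eq:main}
D_m^*(\theta)\ \ge\ \frac{m-1}{4m}\,R_m^*(\theta)^2 .
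\end{equation}
The same inequality holds between $d(x)$ and $r(x)$ at each $x$. For no $m\ge 2$ can the constant be increased, even among two-component models with an intercept only.
\end{theorem}

The proof works at one value of $x$ at a time, so it also covers other links and covariate-dependent weights. No positive constant is possible for $m=1$, since an intercept-only Bernoulli mixture has $D_1^*=0$.

The optimal constant cannot be read off from the local expansions. The formulas of \citet{HS} and the Cauchy--Schwarz inequality give $J_m/A_m^2\ge(m-1)/m$, with equality in the intercept-only model. This is four times the constant in \eqref{eq:main}. The mixtures that we use to approach equality lie outside the local regime: successes are rare, and a component of small weight almost never succeeds.

\subsection{Quartic and quadratic laws for all trial counts}

Let $\omega=\min_{k\ne l}\pi_k\pi_l/(\pi_k+\pi_l)$, so that $\omega=\pi(1-\pi)$ when $K=2$. The next result describes how $\tau(x)$ is divided between its two parts.

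\begin{theorem}[Two-sided bounds]
\label{thm:two-sided}
For every $m\ge2$, $K$, $\theta$ and $x$,
\[
\frac{\tau(x)^2}{8+2\tau(x)}\le d(x)\le\frac{\tau(x)^2}{\omega+\tau(x)},
\qquad
\frac{\omega\,\tau(x)}{\omega+\tau(x)}\le r(x)\le\min\{\tau(x),\log K\}.
\]
\end{theorem}

\begin{corollary}[Joint orders in $m$ and $\rho$]
\label{cor:orders}
Let $K=2$, $\pi\in[\varepsilon,1-\varepsilon]$ with $\varepsilon>0$, and let $\beta_1,\beta_2$ lie in a compact set $\cB$. Suppose that $\E[XX^\top]$ is positive definite and $\E\|X\|^4<\infty$. Then, for all $m\ge2$,
\[
D_m^*(\theta)\asymp\frac{m^2\rho^4}{1+m\rho^2},\qquad
R_m^*(\theta)\asymp\frac{m\rho^2}{1+m\rho^2},
\]
with constants depending only on $\varepsilon$, $\cB$ and the distribution of $X$.
\end{corollary}

Both functionals are therefore governed by the single quantity $m\rho^2$. The quartic and quadratic laws have the correct order exactly when $m\rho^2$ stays bounded. In particular, the quadratic growth of detectability in $m$ ends at $m\asymp\rho^{-2}$, and the growth is linear from there on.

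\section{Selection of the Number of Components}
\label{sec:selection}

From now on $m\ge2$, and $(X_i,Y_i)$, $i\le n$, are independent draws from a two-component model. Let $\Lambda_n$ be twice the difference between the maximized log-likelihoods with two components and with one. Let $\widehat\theta$ be the two-component maximum likelihood estimator, and put
\[
\widehat E=\sum_{i=1}^nh\bigl(P_{\widehat\theta}(Z_i=1|X_i,Y_i)\bigr).
\]
RA-BIC with penalty coefficient $\lambda_n\ge0$ selects $\KR=2$ if
\begin{equation}\label{eq:rule}
\Lambda_n>(p+1)\log n+\lambda_n\widehat E,
\end{equation}
and $\KR=1$ otherwise. \citet{HS} take $\lambda_n=\sqrt{\log n/n}$. The choice $\lambda_n=0$ gives the BIC selector $\KB$.

\subsection{A finite-sample guarantee}

In the next theorem the likelihoods may be maximized over arbitrary parameter sets, provided that the two-component set contains the truth. If a maximum is not attained, it is replaced by the supremum, and $\widehat E$ may be evaluated at any parameter.

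\begin{theorem}[Detection without regularity conditions]
\label{thm:finite}
For all $n,p\ge1$, $m\ge2$ and $\lambda_n\ge0$, every two-component $\theta$ and every distribution of $X$,
\[
\Pr_\theta(\KR=1)\le\exp\Bigl\{3p\log(nm)+\frac{n\lambda_n}{5}-\frac{nR_m^*(\theta)^2}{420}\Bigr\}.
\]
\end{theorem}

Thus BIC selects two components with probability tending to one whenever $n(R_m^*)^2\gg p\log(nm)$. In the setting of Corollary~\ref{cor:orders} with $m$ and $p$ fixed, this is the condition $nD_m^*\gg\log n$ of \citet[Corollary~1]{HS}. Here $m$ and $p$ may grow, a weight may vanish, the coefficients may diverge, and $X$ need not have any moments.

\subsection{Limiting selection probabilities}
\label{sec:limit}

We now fix $m$, $p$, $\pi$, $\beta_0$ and a direction $u$ with $\E[(X^\top u)^2]=1$. The true parameter $\theta_n$ has $\Delta_n=\rho_nu$, where $0<\rho_n\to0$ at an arbitrary rate. Write $D_n=D_m^*(\theta_n)$, $R_n=R_m^*(\theta_n)$ and $U=X^\top u$. Let $f(y;t)$ be the mass function of $\Bin(m,\psi(t))$, and define
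\[
H_j=\frac{\partial_t^jf(Y;t)}{f(Y;t)}\bigg|_{t=X^\top\beta_0},\qquad j=1,2,3.
\]
Expectation under the one-component model with coefficient $\beta_0$ is denoted by $\E_0$. We use the following assumptions.

\begin{itemize}
\item[(A1)] Fitted coefficients are restricted to a compact set $\cB$ with $\beta_0$ in its interior. The fitted weight is restricted to $[\varepsilon,1-\varepsilon]$, where $0<\varepsilon<\pi<1-\varepsilon$.
\item[(A2)] $\E[XX^\top]$ is positive definite, and $\E[e^{c\|X\|}]<\infty$ for some $c>0$.
\item[(A3)] If $v_j$ is a homogeneous polynomial of degree $j$ and $\sum_{j=1}^3v_j(X)H_j=0$ almost surely, then each $v_j(X)=0$ almost surely.
\item[(A4)] $X$ is not concentrated on a union of two hyperplanes through the origin.
\end{itemize}

Compactness is also assumed by \citet{HS}, and (A2) follows from their Assumption~S1. Condition (A3) is automatic for $m\ge3$. Conditions (A3) and (A4) hold for all $m\ge2$ if the support of $X$ has nonempty interior in its affine hull and $X^\top\beta_0$ is not constant, as in their simulations. These claims are checked in Section~\ref{sec:SM-assumptions}. Condition (A4) is of the type used by \citet{hennig} for identifiability, and it is not needed for BIC.

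Two constants enter the results:
\begin{align*}
J_m&=\frac{\pi^2(1-\pi)^2}{8}\min_{b\in\R^p}\E_0\bigl[(H_2U^2-H_1X^\top b)^2\bigr],\\
V_m&=\min_{b,c\in\R^p}\E_0\bigl[(H_3U^3-H_2UX^\top c-H_1X^\top b)^2\bigr].
\end{align*}
Both are positive under (A3). The first is the quartic coefficient of \citet{HS}, written as a projection. The second measures the information about the skewness of the mixing distribution, which is what determines $\pi$ when the components are close.

\begin{proposition}[Likelihood ratio, entropy and mixing proportion]
\label{prop:expansions}
Under (A1)--(A3), $D_n\sim J_m\rho_n^4$, and the following hold.
\begin{enumerate}
\item[(i)] $\Lambda_n=2nD_n+2\sqrt{2nD_n}\,N_n+O_p(1)$, where $N_n\to_dN(0,1)$.
\item[(ii)] $\widehat E/n=h(\widehat\pi)-R_n+O_p(n^{-1/2})$.
\item[(iii)] If (A4) holds and $n\rho_n^6\to\infty$, then $\sqrt n\rho_n^3(\widehat\pi-\pi)\to_dN(0,144/V_m)$ after a suitable relabeling of the fitted components.
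\end{enumerate}
\end{proposition}

Part (ii) shows that the diagnostic $h(\widehat\pi)-\widehat E/n$ proposed by \citet{HS} estimates $R_n$ at rate $n^{-1/2}$, however quickly the components merge. It does not require $\widehat\pi$ to be consistent.

\begin{theorem}[Selection probabilities at every merging rate]
\label{thm:limit}
Let $\Phi$ be the standard normal distribution function. Under (A1)--(A3),
\begin{equation}\label{eq:bic}
\Pr(\KB=2)=\Phi\Bigl(\sqrt{2nD_n}-\sqrt{(p+1)\log n}\Bigr)+o(1).
\end{equation}
If also (A4) holds, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$, then
\begin{equation}\label{eq:ra}
\Pr(\KR=2)=\Phi\left(\frac{2nD_n-(p+1)\log n-n\lambda_n\{h(\pi)-R_n\}}{s_n}\right)+o(1),
\end{equation}
where
\[
s_n^2=
\begin{cases}
4n\lambda_n\log2,&\pi=1/2,\\[2mm]
\dfrac{144}{V_m}\Bigl(\log\dfrac{1-\pi}{\pi}\Bigr)^2\Bigl(\dfrac{2J_m}{h(\pi)}\Bigr)^{3/2}n\lambda_n^{1/2},&\pi\ne1/2.
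\end{cases}
\]
\end{theorem}

\subsection{Implications for the gap window}

\begin{corollary}[Exact ends of the window]
\label{cor:window}
Under all the conditions of Theorem~\ref{thm:limit}, put
\[
\rho_n^{\mathrm{BIC}}=\Bigl\{\frac{(p+1)\log n}{2J_mn}\Bigr\}^{1/4},\qquad
\rho_n^{\mathrm{RA}}=\Bigl\{\frac{h(\pi)\lambda_n}{2J_m}\Bigr\}^{1/4}.
\]
Then $\Pr(\KB=2)$ tends to $0$ if $\limsup\rho_n/\rho_n^{\mathrm{BIC}}<1$, and to $1$ if $\liminf\rho_n/\rho_n^{\mathrm{BIC}}>1$. The same holds for $\KR$ and $\rho_n^{\mathrm{RA}}$.
\end{corollary}

With $\lambda_n=\sqrt{\log n/n}$, this replaces the rate conditions \eqref{eq:window} of \citet[Theorem~4]{HS} by exact thresholds. It confirms the leading-order threshold for RA-BIC that they describe informally, and \eqref{eq:ra} covers the whole boundary band $D_n\asymp\lambda_n$ that their theory excludes.

The transitions have different widths. Relative to the critical value of $D_n$, the width for BIC is $(\log n)^{-1/2}$. For RA-BIC with this $\lambda_n$ it is $(n\log n)^{-1/4}$ if $\pi=1/2$, and $n^{-1/8}(\log n)^{-3/8}$ otherwise. The reason is that the penalty contains $h(\widehat\pi)$, and $\widehat\pi$ converges slowly. Its error dominates the fluctuation of the likelihood ratio unless $h'(\pi)=0$.

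Finally, RA-BIC selects two components throughout the range $\rho_n^{\mathrm{RA}}\ll\rho_n\ll1$, where $R_n$ still tends to zero. A vanishing entropy penalty therefore excludes only part of the detectable-but-unrecoverable regime. Theorem~\ref{thm:finite} gives the same conclusion for arbitrary designs, and Corollary~\ref{cor:window} shows that the orders $\log n$ and $n\lambda_n$ in that theorem cannot be reduced.

\section{Concluding Remarks}
\label{sec:discussion}

The quartic and quadratic laws are the local form of a general constraint: with at least two trials, detectability is at least a fixed multiple of squared recoverability. We found the best multiple, gave a finite-sample counterpart, and determined the selection behavior of BIC and RA-BIC along merging sequences.

Theorems~\ref{thm:main} and~\ref{thm:two-sided} allow any number of components, but the selection results compare one component with two. The numerical constants in Theorems~\ref{thm:two-sided} and~\ref{thm:finite} are not claimed to be optimal. We have not treated selection for $m=1$, where detection depends entirely on the design. Theorem~\ref{thm:limit} keeps the fitted weights away from zero. Without that restriction a small fitted weight can reduce the entropy penalty, and a different analysis is needed.

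\begin{thebibliography}{99}
\bibitem[Berta et al.(2023)]{berta}
Berta, M., Gavalakis, L. and Kontoyiannis, I. (2023). A third information-theoretic approach to finite de Finetti theorems. arXiv:2304.05360.
\bibitem[Biernacki et al.(2000)]{biernacki}
Biernacki, C., Celeux, G. and Govaert, G. (2000). Assessing a mixture model for clustering with the integrated completed likelihood. \emph{IEEE Trans. Pattern Anal. Mach. Intell.}, 22, 719--725.
\bibitem[Chen(1995)]{chen}
Chen, J. (1995). Optimal rate of convergence for finite mixture models. \emph{Ann. Statist.}, 23, 221--233.
\bibitem[Doss et al.(2023)]{doss}
Doss, N., Wu, Y., Yang, P. and Zhou, H.~H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Ann. Statist.}, 51, 62--95.
\bibitem[Erez et al.(2024)]{erez}
Erez, U., Ordentlich, O. and Shamai, S. (2024). Lower bounds on mutual information for linear codes transmitted over binary input channels, and for information combining. arXiv:2401.14710.
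\bibitem[Harremo\"es and Vignat(2011)]{harremoes}
Harremo\"es, P. and Vignat, C. (2011). Lower bounds on information divergence. arXiv:1102.2536.
\bibitem[Hayashida and Sugasawa(2026)]{HS}
Hayashida, Y. and Sugasawa, S. (2026). Information gap and feasibility-aware inference in binomial logistic mixtures. arXiv:2606.15665.
\bibitem[Heinrich and Kahn(2018)]{heinrich}
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \emph{Ann. Statist.}, 46, 2844--2870.
\bibitem[Hennig(2000)]{hennig}
Hennig, C. (2000). Identifiability of models for clusterwise linear regression. \emph{J. Classification}, 17, 273--296.
\bibitem[Kania et al.(2025)]{kania}
Kania, L., Wasserman, L. and Balakrishnan, S. (2025). Testing random effects for binomial data. arXiv:2504.13977.
\bibitem[Keribin(2000)]{keribin}
Keribin, C. (2000). Consistent estimation of the order of mixture models. \emph{Sankhy\=a A}, 62, 49--66.
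\bibitem[Le et al.(2026)]{le}
Le, D., Pham, T., Rinaldo, A. and Ho, N. (2026). Weak limits of parameter estimation in strongly identifiable mixture models. arXiv:2610.25857.
\bibitem[Raghavendra and Tan(2012)]{RT}
Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{Proc. 23rd ACM--SIAM Symposium on Discrete Algorithms}.
\bibitem[Schwarz(1978)]{schwarz}
Schwarz, G. (1978). Estimating the dimension of a model. \emph{Ann. Statist.}, 6, 461--464.
\bibitem[van der Vaart(1998)]{vdv}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Wong and Shen(1995)]{wongshen}
Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.}, 23, 339--362.
\bibitem[Wu and Yang(2020)]{wuyang}
Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.}, 48, 1981--2007.
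\end{thebibliography}

\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\begin{center}
{\LARGE\bf Supplementary Material}
\end{center}

\section{Proofs for Section~\ref{sec:global}}

We fix $x$ and suppress it. Write $Y=B_1+\dots+B_m$, where the $B_j$ are independent $\Ber(p_Z)$ variables given $Z$, and let $B^j=(B_1,\dots,B_j)$. Shannon entropy is denoted by $\Ent$, and $\kl(a\|b)=\KL(\Ber(a)\|\Ber(b))$. Given $Y$, the vector $B^m$ is uniform on the sequences with sum $Y$, whatever the value of $Z$. Hence
\[
r=I(Z;B^m)=\Ent(B^m)-m\Ent(B_1|Z),\qquad d=m\Ent(B_1)-\Ent(B^m).
\]
Adding these gives \eqref{eq:tau}, and $\tau=mI(Z;B_1)=m\sum_k\pi_k\kl(p_k\|\bar p)$.

\subsection{The case of two trials}

\begin{lemma}\label{lem:pair}
If $B_1,B_2$ are conditionally independent and identically distributed Bernoulli variables given $Z$, then $I(B_1;B_2)\ge I(Z;B_1)^2/2$.
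\end{lemma}

\begin{proof}
Let $P=\Pr(B_1=1|Z)$ and $q=\E P$. We may assume $0<q<1$. Put $c=\Var(P)/\{q(1-q)\}\in[0,1]$ and
\[
a=\log\frac{\E P^2}{q^2}=\log\Bigl(1+\frac{c(1-q)}{q}\Bigr),\qquad
b=\log\frac{\E(1-P)^2}{(1-q)^2}=\log\Bigl(1+\frac{cq}{1-q}\Bigr).
\]
Then $a,b\ge0$, and $ab\le c^2$ because $\log(1+z)\le z$. Jensen's inequality under the probability measure with density $P/q$ gives $\E[P\log(P/q)]\le qa$. The same argument applies to $1-P$, so
\[
I(Z;B_1)\le qa+(1-q)b.
\]
Let $\phi(z)=z\log z-z+1$. Summing over the four values of $(B_1,B_2)$,
\[
I(B_1;B_2)=q^2\phi(e^a)+(1-q)^2\phi(e^b)+2q(1-q)\phi(1-c).
\]
Now $\phi(e^a)=\int_0^ase^s\,ds\ge a^2/2$, and likewise for $b$. Since $\phi''\ge1$ on $(0,1]$, we also have $\phi(1-c)\ge c^2/2\ge ab/2$. Therefore $I(B_1;B_2)\ge\{qa+(1-q)b\}^2/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{The inequality.} For $0\le j\le m-1$, let
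\[
t_j=I(Z;B_{j+1}|B^j)=\Ent(B_{j+1}|B^j)-\Ent(B_1|Z).
\]
By the chain rule, $r=\sum_jt_j$ and $d=\sum_j(t_0-t_j)$. For $j\le m-2$, exchangeability gives
\begin{equation}\label{eq:decrement}
t_j-t_{j+1}=I(B_{j+1};B_{j+2}|B^j)\ge t_j^2/2.
\end{equation}
The last step applies Lemma~\ref{lem:pair} given each value of $B^j$, followed by Jensen's inequality. In particular $t_j$ is nonincreasing. Summation by parts yields
\[
d=\sum_{j=0}^{m-2}(m-1-j)(t_j-t_{j+1})
\ge\frac12\sum_{j=0}^{m-1}(m-1-j)t_j^2
\ge\frac{m-1}{4}\sum_{j=0}^{m-1}t_j^2
\ge\frac{m-1}{4m}r^2.
\]
The second inequality is Chebyshev's sum inequality for two nonincreasing sequences, and the third is Cauchy--Schwarz. Averaging over $X$ and using \eqref{eq:split} and Jensen's inequality proves \eqref{eq:main}.

\emph{Optimality.} Take $X\equiv1$, so that $D_m^*=d$ and $R_m^*=r$. Let $p_1=0$ have weight $\pi$, and let $p_2=q\in(0,1)$. The value $p_1=0$ is admissible as a limit, because $d$ and $r$ are continuous as $p_1\downarrow0$. Fix $q$, put $z=q/(1-q)$, and let $\pi\to0$.

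Let $b_q$ be the mass function of $\Bin(m,q)$, with score $s(y)=(y-mq)/\{q(1-q)\}$. The mixture and the matched binomial $b_{(1-\pi)q}$ are smooth in $\pi$ and equal $b_q$ at $\pi=0$. Their difference is $\pi b_qg+O(\pi^2)$, where $g(y)=1_{\{y=0\}}/b_q(0)-1+qs(y)$. We have
\[
\sum_yb_q(y)g(y)^2=\{(1-q)^{-m}-1\}+2qs(0)+\frac{mq}{1-q}=(1+z)^m-1-mz.
\]
The second-order expansion of the divergence gives $d=\frac12\pi^2\{(1+z)^m-1-mz\}+O(\pi^3)$. By \eqref{eq:tau},
\[
r=m\{h((1-\pi)q)-(1-\pi)h(q)\}-d=m\pi\log(1+z)+O(\pi^2).
\]
Consequently
\[
\lim_{z\to0}\lim_{\pi\to0}\frac{d}{r^2}
=\lim_{z\to0}\frac{(1+z)^m-1-mz}{2m^2\log^2(1+z)}=\frac{m-1}{4m}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:two-sided}}

\begin{proof}
Theorem~\ref{thm:main} gives $8d\ge(\tau-d)^2\ge\tau^2-2\tau d$, which is the lower bound on $d$. The upper bound on $r$ is immediate. Since $d+r=\tau$, each of the other two bounds is equivalent to
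\begin{equation}\label{eq:dr}
d\le\tau r/\omega.
\end{equation}
We prove this by strong data processing, as in \citet[Theorem~2]{erez}.

Let $a=\min_kp_k$ and $b=\max_kp_k$. We may assume $a<b$. Put $\chi=\{\sqrt{b(1-a)}-\sqrt{a(1-b)}\}^2$ and $z(v)=(1-v)a+vb$. By Cauchy--Schwarz,
\[
z(v)\{1-z(v)\}\ge v(1-v)\bigl\{\sqrt{a(1-b)}+\sqrt{b(1-a)}\bigr\}^2=v(1-v)(b-a)^2/\chi.
\]
Hence, for $v_0\in(0,1)$, the function $v\mapsto\chi\kl(v\|v_0)-\kl(z(v)\|z(v_0))$ is convex. It vanishes together with its derivative at $v_0$, so it is nonnegative.

Given $Z$, draw $W\sim\Ber(z^{-1}(p_Z))$ independently of $B^m$. Taking $v=\E[W|B^j]$ and $v_0=\E W$, and averaging, we obtain
\[
I(B_{j+1};B^j)\le\chi I(W;B^j)\le\chi I(Z;B^j)\le\chi r.
\]
Thus $d=\sum_{j=1}^{m-1}I(B_{j+1};B^j)\le m\chi r$.

Write $\alpha(q)=\arcsin\sqrt q$, so that $\chi=\sin^2\{\alpha(b)-\alpha(a)\}$. Jensen's inequality gives $\kl(q\|q')\ge-2\log\cos\{\alpha(q)-\alpha(q')\}\ge\{\alpha(q)-\alpha(q')\}^2$. Keep only the two extreme components in $\sum_k\pi_k\kl(p_k\|\bar p)$ and minimize this lower bound over $\alpha(\bar p)$. The result is $\tau/m\ge\omega\{\alpha(b)-\alpha(a)\}^2\ge\omega\chi$, and \eqref{eq:dr} follows.
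\end{proof}

\subsection{Proof of Corollary~\ref{cor:orders}}

\begin{proof}
Put $s=m\rho^2$. The sum $\sum_k\pi_k\kl(p_k\|q)$ is minimized at $q=\bar p$, and $\kl(\psi(t)\|\psi(t'))\le(t-t')^2/8$. Taking $q=\psi(x^\top\beta_0)$ gives $\tau(x)\le m(x^\top\Delta)^2/32$. Since $\E(X^\top\Delta)^4\le C\rho^4$, Theorem~\ref{thm:two-sided} yields $\E[d(X)]\le C\min(s,s^2)$ and $R_m^*\le C\min(s,1)$.

To bound $D_1^*$, consider the function
\[
v\mapsto\logit\{\pi\psi(t+(1-\pi)v)+(1-\pi)\psi(t-\pi v)\}.
\]
At $v=0$ it has value $t$ and derivative zero. Its second derivative is bounded by an absolute constant, because the first two derivatives of $\log\psi$ and $\log(1-\psi)$ are bounded. Hence $|\logit\bar p(x)-x^\top\beta_0|\le C(x^\top\Delta)^2$. As $\rho$ is bounded, $mD_1^*\le Cm\rho^4\le C\min(s,s^2)$. The upper bounds follow from \eqref{eq:split}.

By the Paley--Zygmund inequality, there are $c,M>0$, independent of $\Delta$, such that the event $\{(X^\top\Delta)^2\ge\rho^2/2,\ \|X\|\le M\}$ has probability at least $c$. On this event Pinsker's inequality gives $\tau(X)\ge2m\omega\{p_1(X)-p_2(X)\}^2\ge c's$. Both lower bounds in Theorem~\ref{thm:two-sided} increase with $\tau$, which completes the proof.
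\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}

Let $\Hel^2(P,Q)=\sum_y\{\sqrt{P(y)}-\sqrt{Q(y)}\}^2$.

\begin{lemma}\label{lem:hellinger}
For $K=2$, $m\ge2$, every $x$ and every $q\in[0,1]$,
\[
\Hel^2\bigl(P_\theta(Y|X=x),\Bin(m,q)\bigr)\ge r(x)^2/210.
\]
\end{lemma}

\begin{proof}
Let $Y',Y''$ be the success counts in two disjoint blocks of $k=\lfloor m/2\rfloor$ trials. Denote their joint law by $P_{12}$ and their common marginal law by $P$. Since the $t_j$ in \eqref{eq:decrement} are nonincreasing, $I(Z;Y')=\sum_{j<k}t_j\ge kr/m\ge r/3$.

Put $w(y)=\Pr(Z=1|Y'=y)$ and $g=(w-\pi)/\sqrt{\pi(1-\pi)}$. Bayes' rule gives $P_{12}(y,y')=P(y)P(y')\{1+g(y)g(y')\}$. For $z\ge-1$ we have $(\sqrt{1+z}-1)^2\ge z^2/\{4(1+|z|)\}$. Also $1+|st|\le\sqrt{1+s^2}\sqrt{1+t^2}$. Therefore
\[
\Hel^2(P_{12},P\otimes P)\ge\frac14\Bigl(\E_P\frac{g^2}{\sqrt{1+g^2}}\Bigr)^2.
\]
On the other hand, $\kl(w\|\pi)\le\log(1+g^2)\le g^2/\sqrt{1+g^2}$, where the first step is Jensen's inequality. Since $I(Z;Y')=\E_P\kl(w\|\pi)$, it follows that $\Hel(P_{12},P\otimes P)\ge r/6$.

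Let $Q=\Bin(k,q)$. Then $\Hel(P\otimes P,Q\otimes Q)\le\sqrt2\Hel(P,Q)\le\sqrt2\Hel(P_{12},Q\otimes Q)$. The triangle inequality gives $\Hel(P_{12},Q\otimes Q)\ge r/\{6(1+\sqrt2)\}$. By sufficiency, the distance in the statement equals the distance between the corresponding laws of $B^m$, so it is at least $\Hel(P_{12},Q\otimes Q)$. Finally, $36(1+\sqrt2)^2<210$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We combine a bound on Hellinger affinities with a finite cover, in the manner of \citet{wongshen}. Condition on the covariates and put $N=nm$. For $q\in(0,1)$ let $\tilde q=(\lfloor Nq\rfloor+1)/(N+1)$. Then $q\le(1+1/N)\tilde q$ and $1-q\le(1+1/N)(1-\tilde q)$. Thus the one-component likelihood with $q_i=\psi(X_i^\top\gamma)$ is at most $e$ times the likelihood with success probabilities $\tilde q_i$.

The vector $(\tilde q_i)$ is determined by the membership of $\gamma$ in at most $M=n(N-1)$ closed half-spaces of $\R^p$. An arrangement of $M$ hyperplanes has at most $\sum_{j\le p}\binom Mj\le(n^2m)^p$ cells, and this also bounds the number of vectors. Indeed, one may choose one $\gamma$ for each vector and enlarge the half-spaces slightly, so that no chosen point changes membership or lies on a boundary.

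If $\Lambda_n\le t$, then for one of these vectors the likelihood ratio against the true model is at least $e^{-1-t/2}$. By Lemma~\ref{lem:hellinger}, the square root of each such ratio has conditional expectation at most $\prod_i\{1-r(X_i)^2/420\}$. Apply Markov's inequality and a union bound, and then average over the covariates. Since $\E[r(X)^2]\ge(R_m^*)^2$,
\[
\Pr(\Lambda_n\le t)\le(n^2m)^p\exp\Bigl\{\frac12+\frac t4-\frac{n(R_m^*)^2}{420}\Bigr\}.
\]
Because $\widehat E\le n\log2$, we may take $t=(p+1)\log n+n\lambda_n\log2$. It remains to note that $(\log2)/4<1/5$ and $p\log(n^2m)+\frac12+\frac14(p+1)\log n\le3p\log(nm)$.
\end{proof}

\section{Proofs for Section~\ref{sec:limit}}

Let $\Theta=[\varepsilon,1-\varepsilon]\times\cB^2$ and $\Theta_\eta=\{\theta\in\Theta:\max_k\|\beta_k-\beta_0\|\le\eta\}$. Here $\beta_0$ always denotes the fixed true center. Write $f_\theta(y|x)=\sum_k\pi_kf(y;x^\top\beta_k)$ and $f_0(y|x)=f(y;x^\top\beta_0)$. Let $\ell_n$ be the log-likelihood, and let $\G_n\varphi=n^{-1/2}\sum_i\{\varphi(X_i,Y_i)-\E_{\theta_n}\varphi\}$.

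We use the following standard maximal inequality \citep[Example~19.7 and Corollary~19.35]{vdv}.
\begin{itemize}
\item[(M)] Let $v$ range over a subset of a ball of radius $t$ in $\R^k$. If $|\varphi_v|\le tF$ and $|\varphi_v-\varphi_{v'}|\le F\|v-v'\|$, then $\E\sup_v|\G_n\varphi_v|\le C_kt(\E F^2)^{1/2}$.
\end{itemize}
The letter $L$ denotes a function of the form $C(1+\|x\|)^C\exp(C\eta_0\|x\|)$. The constant $C$ may change from line to line, but does not depend on $n$, $\eta$ or $\eta_0\in(0,1]$. Only finitely many such functions occur. By (A2), they all have finite fourth moments once $\eta_0$ is small enough. Pointwise bounds are asserted for $x$ in the support of $X$.

\subsection{Comparison of likelihoods through moments}

\begin{lemma}\label{lem:interp}
Let $\nu$ be the difference of two probability measures on $[-a,a]$, each with at most two support points, and let $\nu_j=\int s^j\,d\nu$. For $F\in C^4[-a,a]$,
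\[
\Bigl|\int F\,d\nu-\sum_{j=1}^3\frac{F^{(j)}(0)}{j!}\nu_j\Bigr|
\le3a(1+a)^3\,\|F^{(4)}\|_\infty\max_{1\le j\le3}|\nu_j|.
\]
\end{lemma}

\begin{proof}
Let $G$ be $F$ minus its cubic Taylor polynomial at zero. The left side is $|\int G\,d\nu|$, and $|G^{(j)}|\le a^{4-j}\|F^{(4)}\|_\infty$. On the at most four support points $s_0,s_1,\dots$ of $\nu$, the function $G$ equals its Newton interpolant $\sum_jG[s_0,\dots,s_j]\prod_{i<j}(s-s_i)$. The constant term integrates to zero. For $1\le j\le3$, the divided difference is at most $a^{4-j}\|F^{(4)}\|_\infty$ in absolute value, and the integral of the product is at most $(1+a)^j\max_i|\nu_i|$ in absolute value. Sum over $j$.
\end{proof}

Define the polynomials $\mu_j(\theta)=\sum_k\pi_k\{x^\top(\beta_k-\beta_0)\}^j$, and put
\[
\delta(\theta,\theta')^2=\sum_{j=1}^3\E\{\mu_j(\theta)-\mu_j(\theta')\}^2,\qquad
T(\theta,\theta')=\sum_{j=1}^3\frac{H_j}{j!}\{\mu_j(\theta)-\mu_j(\theta')\}.
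\]
Restricted to the support of $X$, the triples $(\mu_1,\mu_2,\mu_3)$ lie in a fixed finite-dimensional space, on which $\delta$ is a Euclidean distance. Thus (M) applies to classes that are Lipschitz with respect to $\delta$. Moreover, $|\mu_j(\theta)-\mu_j(\theta')|\le C(1+\|x\|)^3\delta(\theta,\theta')$.

\begin{lemma}\label{lem:compare}
Assume (A1)--(A3). If $\eta_0$ is small enough, there is $c>0$ such that, for $\eta\le\eta_0$ and $\theta,\theta'\in\Theta_\eta$,
\begin{align}
|(f_\theta-f_{\theta'})/f_0-T(\theta,\theta')|&\le\eta L\,\delta(\theta,\theta'),\label{eq:expand}\\
|f_\theta-f_{\theta'}|/f_0+|\log f_\theta-\log f_{\theta'}|&\le L\,\delta(\theta,\theta'),\label{eq:lip}\\
\E_{\theta'}\log(f_{\theta'}/f_\theta)&\ge c\,\delta(\theta,\theta')^2.\label{eq:curv}
\end{align}
\end{lemma}

\begin{proof}
All derivatives of $t\mapsto\log f(y;t)$ are bounded, the first by $m$. Hence $|\partial_t^jf|\le C_jf$ and $f(y;t+s)\le e^{m|s|}f(y;t)$. Lemma~\ref{lem:interp} with $a=\eta\|x\|$ and $F(s)=f(y;x^\top\beta_0+s)/f_0$ gives \eqref{eq:expand}. Since the $H_j$ are bounded and $|\log(f_\theta/f_0)|\le m\eta\|x\|$, \eqref{eq:lip} follows.

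By (A3) and the equivalence of norms in finite dimension, $\E_0|T(\theta,\theta')|\ge c_1\delta(\theta,\theta')$, where $c_1>0$ does not depend on $\eta_0$. For small $\eta_0$, \eqref{eq:expand} then gives $\E\sum_y|f_\theta-f_{\theta'}|\ge c_1\delta(\theta,\theta')/2$. Pinsker's inequality yields \eqref{eq:curv}.
\end{proof}

\begin{lemma}\label{lem:rate}
Under (A1)--(A3), $\Pr(\widehat\theta\in\Theta_{\eta_0})\to1$, $\delta(\widehat\theta,\theta_n)=O_p(n^{-1/2})$ and $\ell_n(\widehat\theta)-\ell_n(\theta_n)=O_p(1)$.
\end{lemma}

\begin{proof}
On $\Theta$, both $|\log f_\theta|$ and its Lipschitz constant in $\theta$ are at most $C(1+\|x\|)$. By (M) and dominated convergence, $\ell_n(\theta)/n$ converges uniformly in probability to the continuous function $\E_0\log f_\theta$. This limit is maximal exactly when $f_\theta=f_0$ almost surely. As $m\ge2$, comparison of the first two factorial moments of $Y$ then forces $p_1(X)=p_2(X)=\psi(X^\top\beta_0)$, that is, $\beta_1=\beta_2=\beta_0$. Compactness gives the first claim.

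Consider the shell $\{\theta\in\Theta_{\eta_0}:2^j<\sqrt n\,\delta(\theta,\theta_n)\le2^{j+1}\}$. On it, the mean of $\ell_n(\theta)-\ell_n(\theta_n)$ is at most $-c4^j$ by \eqref{eq:curv}. By \eqref{eq:lip} and (M), the expected supremum of the absolute centered part is at most $C2^j$. So $\widehat\theta$ lies in this shell with probability at most $C2^{-j}$, and summing over large $j$ gives the rate. For each fixed $M$, on $\{\sqrt n\,\delta(\theta,\theta_n)\le M\}$ the mean is nonpositive and the centered part is uniformly $O_p(1)$. This proves the last claim.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:expansions}}

We use the coordinates
\[
b=\pi_1\beta_1+\pi_2\beta_2-\beta_0,\qquad a=\sqrt{\pi_1\pi_2}\,(\beta_1-\beta_2),\qquad
\kappa=\frac{1-2\pi_1}{\sqrt{\pi_1\pi_2}},
\]
in which
\begin{equation}\label{eq:moments}
\begin{gathered}
\mu_1=x^\top b,\qquad \mu_2=(x^\top b)^2+(x^\top a)^2,\\
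\mu_3=(x^\top b)^3+3(x^\top b)(x^\top a)^2+\kappa(x^\top a)^3.
\end{gathered}
\end{equation}
Relabeling changes $(a,\kappa)$ to $(-a,-\kappa)$. The truth is $(b,a,\kappa)=(0,a_n,\kappa_0)$, where $a_n=\sigma_nu$ and $\sigma_n=\sqrt{\pi(1-\pi)}\,\rho_n$.

\begin{proof}[Proof of the quartic law and of (i)]
Apply \eqref{eq:expand} with $\eta=O(\sigma_n)$ and with both components of $\theta'$ equal to $\beta_0$. This gives
\begin{equation}\label{eq:truth}
|f_{\theta_n}/f_0-1-\sigma_n^2H_2U^2/2|\le\sigma_n^3L.
\end{equation}
The function $\gamma\mapsto\E_{\theta_n}\log f(Y;X^\top\gamma)$ is concave. Its Hessian $-m\E[\psi'(X^\top\gamma)XX^\top]$ is continuous, negative definite and independent of $n$, and equals $-\E_0[H_1^2XX^\top]$ at $\beta_0$. By \eqref{eq:truth}, its gradient at $\beta_0$ is $\sigma_n^2\E_0[H_1H_2U^2X]/2+o(\sigma_n^2)$. Its maximizer is therefore $\gamma_n=\beta_0+\sigma_n^2b_*+o(\sigma_n^2)$, where $H_1X^\top b_*$ is the least-squares projection of $H_2U^2/2$ on $H_1X$ under $\E_0$.

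Let $g_n=\log\{f_{\theta_n}(Y|X)/f(Y;X^\top\gamma_n)\}$ and $g=H_2U^2/2-H_1X^\top b_*$. Then $g_n/\sigma_n^2\to g$ pointwise, $|g_n|\le\sigma_n^2L$, $e^{|g_n|}\le L$ and $\E_0g=0$. Since $\E_{\theta_n}e^{-g_n}=1$, dominated convergence gives
\[
D_n=\E_{\theta_n}[g_n-1+e^{-g_n}]\sim\tfrac12\sigma_n^4\E_0g^2=J_m\rho_n^4,
\qquad \Var_{\theta_n}(g_n)\sim2D_n.
\]
By Lyapunov's theorem, $N_n=\G_ng_n/\sqrt{2D_n}\to_dN(0,1)$.

The one-component score at $\gamma_n$ has mean zero and is $O_p(\sqrt n)$. With probability tending to one, the one-component log-likelihood has Hessian at most $-cn$ times the identity on a fixed neighborhood of $\beta_0$. By concavity, its maximum exceeds its value at $\gamma_n$ by $O_p(1)$. Together with Lemma~\ref{lem:rate}, this gives $\Lambda_n=2\sum_ig_n(X_i,Y_i)+O_p(1)$, which is (i).
\end{proof}

\begin{proof}[Proof of (ii)]
Let $e_\theta=h(P_\theta(Z=1|x,y))$. The function $h\circ\psi$ has a bounded derivative, and the posterior log-odds are Lipschitz in $\theta\in\Theta$ with constant $C(1+\|x\|)$. Thus (M) gives $\sup_\Theta|\G_ne_\theta|=O_p(1)$. For $\theta\in\Theta_{\eta_0}$, \eqref{eq:lip} gives $|\E_{\theta_n}e_\theta-\E_\theta e_\theta|\le C\delta(\theta,\theta_n)$. Also $\E_\theta e_\theta=h(\pi_1)-R_m^*(\theta)$.

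By Lemma~\ref{lem:rate}, it remains to show that $R_m^*$ is Lipschitz with respect to $\delta$ on $\Theta_{\eta_0}$. With $F(t)=\sum_yf(y;t)\log f(y;t)$,
\[
R_m^*(\theta)=\E\Bigl[\sum_k\pi_kF(X^\top\beta_k)\Bigr]-\E\Bigl[\sum_yf_\theta\log f_\theta\Bigr].
\]
The first four derivatives of $F$ are bounded by $C(1+|t|)$, so Lemma~\ref{lem:interp} handles the first term. For the second, use \eqref{eq:lip}, the bound $|\log f_\theta|\le C(1+\|x\|)$, and the inequality $|z\log z-z'\log z'|\le|z-z'|(1+|\log z|+|\log z'|)$.
\end{proof}

\begin{proof}[Proof of (iii)]
Introduce the local parameter
\[
v=(v_1,v_2,v_3)=\sqrt n\,\bigl(b,\ \sigma_n(a-a_n),\ \sigma_n^3(\kappa-\kappa_0)\bigr).
\]
Let $\theta_n(v)$ be the corresponding parameter, and let $\widehat v$ correspond to $\widehat\theta$.

\emph{Step 1 (tightness).} Lemma~\ref{lem:rate} and \eqref{eq:moments} give $\widehat b=O_p(n^{-1/2})$. They then show that
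\[
(X^\top\widehat a)^2-(X^\top a_n)^2\qquad\text{and}\qquad
\widehat\kappa(X^\top\widehat a)^3-\kappa_0(X^\top a_n)^3
\]
have $L^2$ norms of order $O_p(n^{-1/2})$. By (A4) and compactness of the unit sphere, the first norm is at least $c\|\widehat a-a_n\|\,\|\widehat a+a_n\|$. Choose the labeling with $\|\widehat a+a_n\|\ge\|\widehat a-a_n\|$. Then $\|\widehat a+a_n\|\ge\|a_n\|$, so $\widehat a-a_n=O_p(n^{-1/2}\sigma_n^{-1})=o_p(\sigma_n)$. Since $\widehat\kappa$ is bounded, the second norm now gives $\sigma_n^3(\widehat\kappa-\kappa_0)=O_p(n^{-1/2})$. Hence $\widehat v=O_p(1)$.

\emph{Step 2 (quadratic expansion).} Put $S=(H_1X^\top,\ H_2UX^\top,\ H_3U^3/6)^\top$ and $\cI=\E_0[SS^\top]$. Then $\E_0S=0$, and $\cI$ is positive definite by (A2)--(A4). All statements in this step are uniform over $\|v\|\le M$, for fixed $M$. Because $\sqrt n\sigma_n^3\to\infty$, we have $\theta_n(v)\in\Theta_{\eta_n}$ for large $n$, with $\eta_n=O(\sigma_n)$. From \eqref{eq:moments},
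\[
\sqrt n\,\{\mu_j(\theta_n(v))-\mu_j(\theta_n)\}_{j=1}^3\to
\bigl(x^\top v_1,\ 2(x^\top u)(x^\top v_2),\ v_3(x^\top u)^3\bigr)
\]
coefficientwise. So $\delta(\theta_n(v),\theta_n)=O(n^{-1/2})$, and $\sqrt n\,T(\theta_n(v),\theta_n)\to v^\top S$ in a fixed finite-dimensional space of functions.

Let $z_\theta=f_\theta/f_{\theta_n}-1$ and $w_\theta=z_\theta-T(\theta,\theta_n)$. Then $w_{\theta_n}=0$. By \eqref{eq:expand}, \eqref{eq:lip} and $|f_0/f_{\theta_n}-1|\le\eta_nL$,
\[
|w_\theta-w_{\theta'}|\le\eta_nL\,\delta(\theta,\theta')\qquad(\theta,\theta'\in\Theta_{\eta_n}).
\]
Thus (M) gives $\sqrt n\,\G_nw_{\theta_n(v)}=O_p(\eta_n)$. Write $z_i=z_{\theta_n(v)}(X_i,Y_i)$. Since $\E_{\theta_n}z_i=0$, we get $\sum_iz_i=v^\top\G_nS+o_p(1)$. Moreover, $|\sqrt nz_{\theta_n(v)}-v^\top S|\le o(1)L$. This gives $\sum_iz_i^2=v^\top\cI v+o_p(1)$ and $\max_i|z_i|=o_p(1)$. Expanding $\log(1+z_i)$,
\[
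\ell_n(\theta_n(v))-\ell_n(\theta_n)=v^\top\G_nS-\tfrac12v^\top\cI v+o_p(1).
\]

\emph{Step 3 (limit law).} By Lyapunov's theorem, $\widetilde v=\cI^{-1}\G_nS\to_dN(0,\cI^{-1})$. Both $\widehat v$ and $\widetilde v$ are tight, so comparing the expansion at these two points gives $\widehat v=\widetilde v+o_p(1)$. The last diagonal entry of $\cI^{-1}$ is $36/V_m$. Finally, $d\kappa/d\pi_1=-\frac12(\pi_1\pi_2)^{-3/2}$, so
\[
\sqrt n\rho_n^3(\widehat\pi-\pi)=-2\widehat v_3+o_p(1)\to_dN(0,144/V_m).\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:limit} and Corollary~\ref{cor:window}}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
It suffices to prove each formula along a further subsequence of any given subsequence.

\emph{BIC.} If $nD_n$ is bounded, then $\Lambda_n=O_p(1)$ and both sides of \eqref{eq:bic} tend to zero. If $nD_n\to\infty$, Proposition~\ref{prop:expansions}(i) gives $\sqrt{\Lambda_n}=\sqrt{2nD_n}+N_n+o_p(1)$. Then \eqref{eq:bic} follows, because convergence of distribution functions to $\Phi$ is uniform.

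\emph{RA-BIC.} Let $M_n$ be the numerator in \eqref{eq:ra}, and let $W_n$ be the left side of \eqref{eq:rule} minus the right side. Proposition~\ref{prop:expansions} gives
\begin{equation}\label{eq:W}
W_n=M_n+2\sqrt{2nD_n}\,N_n-n\lambda_n\{h(\widehat\pi)-h(\pi)\}+O_p(1+\sqrt n\lambda_n).
\end{equation}
We have $R_n\to0$ by Corollary~\ref{cor:orders}. Also $\log n=o(n\lambda_n)$ and $s_n=o(n\lambda_n)$. We may assume that $2D_n/\lambda_n\to\zeta\in[0,\infty]$, so that $M_n/(n\lambda_n)\to\zeta-h(\pi)$.

If $\zeta=0$, then $\Lambda_n=o_p(n\lambda_n)$ and $\widehat E/n\ge h(\varepsilon)+o_p(1)$, so both sides of \eqref{eq:ra} tend to zero. If $\zeta=\infty$, then $\Lambda_n/(n\lambda_n)\to\infty$ in probability, and both sides tend to one.

Suppose $0<\zeta<\infty$. Then $\rho_n^4\asymp\lambda_n$, so $n\rho_n^6\to\infty$. By Proposition~\ref{prop:expansions}(iii) and Taylor's theorem,
\[
n\lambda_n\{h(\widehat\pi)-h(\pi)\}
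=\frac{12\,h'(\pi)}{\sqrt{V_m}}\,\frac{\sqrt n\lambda_n}{\rho_n^3}\,N_n'+O_p(\lambda_n^{-1/2}),
\qquad N_n'\to_dN(0,1).
\]
The remainders here and in \eqref{eq:W} are $o_p(\sqrt{n\lambda_n})$, because $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. If $\zeta\ne h(\pi)$, then $W_n/(n\lambda_n)\to\zeta-h(\pi)$ in probability, and both sides of \eqref{eq:ra} have the same limit, zero or one.

It remains to treat $\zeta=h(\pi)$. If $\pi=1/2$, then $h'(\pi)=0$ and $8nD_n\sim s_n^2$. If $\pi\ne1/2$, then $\rho_n^4\sim h(\pi)\lambda_n/(2J_m)$, so the squared coefficient of $N_n'$ is asymptotic to $s_n^2$. The term containing $N_n$ is then $O_p(\sqrt{n\lambda_n})=o_p(s_n)$. In both cases $(W_n-M_n)/s_n\to_dN(0,1)$, which proves \eqref{eq:ra}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Since $D_n\sim J_m\rho_n^4$, we have $2nD_n/\{(p+1)\log n\}\sim(\rho_n/\rho_n^{\mathrm{BIC}})^4$ and $2D_n/\{\lambda_nh(\pi)\}\sim(\rho_n/\rho_n^{\mathrm{RA}})^4$. As $s_n=o(n\lambda_n)$, the arguments of $\Phi$ in \eqref{eq:bic} and \eqref{eq:ra} diverge with the required signs.
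\end{proof}

\subsection{Verification of the assumptions}
\label{sec:SM-assumptions}

Assumption~S1 of \citet{HS} requires $\E[\|X\|^8/\psi'(X^\top\beta)]<\infty$ for all $\beta$ in an open set. Such a set contains a basis of $\R^p$, and $1/\psi'(t)\ge e^{|t|}$. This gives the exponential moment in (A2). Positive definiteness of $\E[XX^\top]$ is assumed there as well.

For fixed $x$, $H_j$ is a monic polynomial of degree $j$ in $y$. If $m\ge3$, then $y$ takes at least four values, so $H_1,H_2,H_3$ are linearly independent and (A3) holds.

Now suppose that (A2) holds, that the support of $X$ has nonempty interior in its affine hull, and that $X^\top\beta_0$ is not constant. Multiply the identity in (A3) by $Y$ and take the conditional expectation given $X$ under $\E_0$. With $q=\psi(x^\top\beta_0)$, this gives
\[
v_1(x)+(1-2q)v_2(x)+(1-6q+6q^2)v_3(x)=0
\]
on the support, and hence on the affine hull by analyticity. Along any line on which $x^\top\beta_0$ varies, $q$ is a transcendental function, so $v_3$, $v_2$ and $v_1$ vanish on that line. Such lines cover the hull, which proves (A3). Finally, suppose that a product of two linear forms vanishes on the support. Then it vanishes on the hull, and so does one of the two forms. That form is zero because $\E[XX^\top]$ is positive definite. This proves (A4).

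\end{document}
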